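\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BQP}{\mathsf{BQP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}

\begin{document}

\title{\textbf{Learning local Gibbs states in polynomial time with replicas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
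We study the time needed to learn the Gibbs state of an unknown $k$-local Hamiltonian on $n$ qubits, for constant $k$ and bounded Pauli coefficients. We assume nothing about the interaction graph, the inverse temperature $\beta$, or mixing. There are three contributions.

\medskip\noindent\textbf{Learning with replicas.} In time $\poly(n,\beta,1/\eps)$, we turn single-qubit measurement data into a $2k$-local Hamiltonian on polynomially many replicas of the system. Its Gibbs state is $\eps$-close to the target on each replica, and it models independent copies of the target with relative entropy at most $\eps$ per replica. The learner is agnostic: on an arbitrary input, it competes in relative entropy with the best Gibbs state in the class.

\medskip\noindent\textbf{Predicting from a reusable memory.} Polynomially many copies of the unknown Gibbs state yield a quantum memory that answers any number of expectation-value queries, provided that they do not depend on earlier answers. Each answer is accurate with high probability, and the time for the $j$-th is polynomial in $n$, $\beta$, $1/\eps$, the size of the query and $\log j$.

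\medskip\noindent\textbf{Optimality.} Suppose that $\NP\not\subseteq\BQP$ and $k\geq2$. Then locality $2k$ is the exact threshold for efficient learning in relative entropy per replica: at locality $2k-1$, even error $n^{0.99}$ cannot be reached in polynomial time. Moreover, at every constant locality, efficient agnostic learning in this sense needs $\Omega(n^2/\eps^2)$ replicas for some $\beta=O(n)$.
\end{abstract}

\section{Introduction}

A system in thermal equilibrium is described by the Gibbs state $\rho_H(\beta)=e^{-\beta H}/\Tr[e^{-\beta H}]$ of its Hamiltonian. The usual way to learn this state is to learn the coefficients of $H$ \cite{AAKS,HKT,BLMT,CAN,Ber,Yang}. That route fails at low temperature, because recovering the coefficients can take $e^{\Omega(\beta)}$ copies \cite{HKT}.

Bluhm, Caro, Escudero Guti\'errez, Lee, Oufkir, Rouz\'e and Shin \cite{source} showed that the state is much easier to learn than the coefficients. For every $k$-local Hamiltonian with bounded coefficients, $\poly(n,\beta,1/\eps)$ copies determine $\rho_H(\beta)$ to error $\eps$ in trace norm. Their algorithm searches a net of Hamiltonians and takes time $(n\beta/\eps)^{O(n^k)}$. They left the following question open.
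\begin{quote}
\centering\emph{Can every local Gibbs state be learned in time polynomial in $n$, $\beta$ and $1/\eps$?}
\end{quote}

We show that the answer depends sharply on which Hamiltonians the learner may output. If it must output a Hamiltonian from the original class, as in \cite{source}, the answer for $k\geq2$ is no unless $\NP\subseteq\BQP$. If it may output a $2k$-local Hamiltonian that couples several replicas of the system, the answer is yes, from the same measurement data. The learned Hamiltonian can also be used efficiently, even when its Gibbs state is hard to prepare: it lets us measure a fixed stock of copies indefinitely without wearing them out.

\subsection{Results and Technical Overview}

Fix a constant $k$. Let $\mathcal P$ be the set of non-identity $n$-qubit Pauli strings of weight at most $k$, let $m=|\mathcal P|=O(n^k)$, and let
\[
\mathcal H_k=\Big\{\sum_{P\in\mathcal P}h_PP:\ h_P\in[-1,1]\Big\}.
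\]
We take $\beta\geq1$, since higher temperatures are covered by rescaling $H$. For an arbitrary state $\rho$, the error of the best thermal model is
\[
\opt(\rho)=\min_{H\in\mathcal H_k}D(\rho\,\|\,\rho_H(\beta)),
\]
where $D$ is the relative entropy. A hypothesis will be a Hamiltonian $K$ on $N$ registers of $n$ qubits, which we call \emph{replicas}. We absorb the temperature into $K$ and write $\sigma_K=e^{-K}/\Tr[e^{-K}]$. The \emph{loss} of $K$ is
\[
\frac1N\,D(\rho^{\otimes N}\,\|\,\sigma_K).
\]
For classical data, this is the excess negative log-likelihood per sample on a fresh batch of $N$ samples.

\subsubsection{Learning with replicas}

Our first result is the learner (see Theorem~\ref{thm:learn} for the formal statement).

\begin{result}\label{res:learn}
Let $\rho$ be any $n$-qubit state. From random Pauli measurements on $O(\beta^2n^{2k}\log(n)/\eps^2)$ single copies, one can compute in time $\poly(n,\beta,1/\eps)$ a $2k$-local Hamiltonian $K$ on $O(\beta^2n^{2k}/\eps^2)$ replicas, with polynomially bounded coefficients. With high probability its loss is at most $\opt(\rho)+\eps$, and the marginal $\sigma_1$ of $\sigma_K$ on one replica satisfies $D(\rho\|\sigma_1)\leq\opt(\rho)+\eps$.
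\end{result}

If $\rho=\rho_H(\beta)$ with $H\in\mathcal H_k$, then $\opt(\rho)=0$. Pinsker's inequality gives $\norm{\rho-\sigma_1}_{\tr}\leq\eps$ from $O(\beta^2n^{2k}\log(n)/\eps^4)$ copies, which is the sample complexity of \cite{source}. For such states, a variant that uses polynomially more copies achieves loss $\eps$ with $O(n^{k+2}/\eps^2)$ replicas at every temperature (Theorem~\ref{thm:cold}). Result~\ref{res:learn} also covers ground spaces: if $H\in\mathcal H_k$ has spectral gap $\Delta$, then the maximally mixed state on its ground space has $\opt\leq2^ne^{-\beta\Delta}$.

The hypothesis is given by a formula. Let $\hat\mu_P$ estimate $\Tr[\rho P]$, and let $\overline P$ be the average of $P$ over the replicas. We output
\begin{equation}\label{eq:K}
K=\lambda N\sum_{P\in\mathcal P}(\overline P-\hat\mu_P)^2
\end{equation}
for a suitable $\lambda>0$. This is a quantum version of the restrained ensembles of molecular simulation \cite{PC,RW,CCV}. Completing the square shows that, after a shift, $K$ lies above the total energy $\beta N\overline H$ for \emph{every} $H\in\mathcal H_k$ at once. On $\rho^{\otimes N}$ the averages $\overline P$ concentrate, so all these operator inequalities are nearly tight per replica. The learner therefore never has to decide which $H$ is the right one. To control a single replica in the agnostic case, we replace that replica by a copy of $\rho$ and bound the change in free energy.

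\subsubsection{Predicting from a reusable memory}

As with the output of \cite{source}, we do not claim that $\sigma_K$ can be prepared efficiently. However, we show that $\rho^{\otimes N}$ can take its place. Any channel that fixes $\sigma_K$, applied to $\rho^{\otimes N}$, produces a state within small relative entropy per replica of $\rho^{\otimes N}$. Such channels are closed under composition, so the error does not accumulate. Combining this with the detailed-balanced measurements of Chen and Gily\'en \cite{CG} gives our second result (see Theorem~\ref{thm:memory}).

\begin{result}\label{res:memory}
Let $\rho=\rho_H(\beta)$ for an unknown $H\in\mathcal H_k$. With $\poly(n,\beta,1/\eps)$ copies and time, one can set up a memory of $O(n^{k+3}/\eps^4)$ qubits, together with classical data, that works as follows. It receives observables $A_1,A_2,\dots$ of norm at most $1$, one at a time, given by circuits and chosen independently of its answers. For every $j$, it estimates $\Tr[\rho A_j]$ to error $\eps$ with probability $0.99$. This uses no further copies and takes time polynomial in $n$, $\beta$, $1/\eps$, $\log j$ and the circuit size of $A_j$.
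\end{result}

\subsubsection{Optimality}

Result~\ref{res:learn} enlarges the hypothesis class in two ways: it doubles the locality and it adds replicas. Both are needed for its guarantee on the loss (see Theorems~\ref{thm:locality} and~\ref{thm:replicas}).

\begin{result}\label{res:hard}
Let $k\geq2$, and suppose that $\NP\not\subseteq\BQP$.
\begin{enumerate}
\item For every constant $\gamma\in(0,1)$, no polynomial-time learner with $(2k-1)$-local output achieves loss $n^{1-\gamma}$, whatever polynomial number of replicas it uses. This holds even if $\rho$ is promised to be the Gibbs state of a classical bounded-degree $H\in\mathcal H_k$, with $\beta=O(n^\gamma)$.
\item For every constant $\ell$, a polynomial-time learner with $\ell$-local output that achieves loss $\opt(\rho)+\eps$ on all inputs needs $\Omega(n^2/\eps^2)$ replicas in the worst case. Here $\beta=O(n)$ and $\eps\geq1/\poly(n)$.
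\end{enumerate}
\end{result}

The hypothesis $K=0$ has loss at most $n\ln2$. So one extra unit of locality moves the efficiently attainable loss from nearly trivial to inverse polynomial. The first part also rules out efficient trace-norm learning with output in $\mathcal H_k$ (Corollary~\ref{cor:proper}).

The threshold appears at $2k$ because that is the degree of a square. Given two formulas, exactly one of which is satisfiable, we build a constraint system and a degree-$k$ function $q$ with values in $\{-1,0,1\}$. The samples are the solutions with $q=0$. Depending on which formula is satisfiable, there are further solutions with $q=1$ or with $q=-1$, and the learner must suppress them. A $2k$-local hypothesis can penalize $q^2$. Using secret sharing, we ensure that a $(2k-1)$-local hypothesis can only respond linearly in $q$. The sign of its response then reveals the satisfiable formula.

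\subsection{Related work}

\paragraph{Learning Hamiltonians and thermal states.} The time-efficient algorithms of \cite{HKT,BLMT,CAN,Ber,Yang} recover the coefficients under bounded-degree or lattice assumptions. On lattices, Yang \cite{Yang} attains the optimal dependence $e^{O(\beta)}$. Coopmans and Benedetti \cite{CB} obtain an agnostic relative-entropy guarantee by stochastic gradient descent, but each step needs the Gibbs state of the current guess. To our knowledge, no earlier algorithm outputs a local thermal model of an arbitrary local Gibbs state in time $\poly(n,\beta,1/\eps)$.

\paragraph{Restrained and microcanonical ensembles.} The form of \eqref{eq:K} is not new. Classical harmonic restraints on replica averages are known to reproduce the maximum-entropy distribution in the limit of many replicas \cite{PC,RW,CCV}. For noncommuting observables, Yunger Halpern, Faist, Oppenheim and Winter \cite{YFOW} derive the thermal state from an approximate microcanonical subspace of many copies. Our contributions are polynomial bounds for an explicit local Hamiltonian built from noisy data, the agnostic and stability guarantees, and the optimality of the locality.

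\paragraph{Shadow tomography.} Chen and Gily\'en \cite{CG} show how to reuse Gibbs samples when time evolution under $H$ is available. Result~\ref{res:memory} uses their measurement but needs no access to $H$, including at temperatures where $H$ cannot be learned from polynomially many copies. For arbitrary states, polynomial-time shadow tomography was recently obtained in \cite{OneMany}. There the list of observables is known in advance, and the number of copies grows polylogarithmically with its length.

\paragraph{Hardness of learning.} Recovering the parameters of a classical model from its marginals is hard \cite{Mon,BGS}, and Risteski and Vuong \cite{RV} prove hardness of learning to generate fresh samples. Our lower bounds concern learners that see whole samples and may output a larger model, with no sampler. The construction uses XOR secret sharing as in private circuits \cite{ISW}, Tseitin's parity constraints \cite{Tse}, and the promise problem of Even, Selman and Yacobi \cite{ESY}. Hiding a witness from all small marginals is also the idea behind locally simulatable proofs \cite{BG}.

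\subsection{Discussion and open problems}

Our results locate the computational difficulty of learning a thermal state in the form required of the hypothesis. Three questions remain.

\paragraph{The number of replicas.} Result~\ref{res:hard} matches the $1/\eps^2$ dependence in Result~\ref{res:learn}. What is the right dependence on $n$ and $\beta$?

\paragraph{Weaker criteria.} The threshold $2k$ concerns the loss. We do not claim it for learners that need to match only one marginal, since auxiliary qubits can then serve as locality-reducing gadgets. How many auxiliary qubits do such learners need?

\paragraph{Adaptive queries.} For which Gibbs states does Result~\ref{res:memory} survive when queries may depend on earlier answers?

\section{Preliminaries}

Logarithms are natural. We write $\norm{\cdot}$ for the Euclidean norm of a vector, and $\norm{\cdot}_{\op}$ and $\norm{\cdot}_{\tr}$ for the operator and trace norms. An operator is \emph{$\ell$-local} if it is a linear combination of Pauli strings of weight at most $\ell$. For an $n$-qubit operator $A$, we let $A^{(i)}$ be $A$ acting on replica $i$, and $\overline A=\frac1N\sum_{i=1}^NA^{(i)}$. For a set $S$ of qubits, $Z_S=\prod_{i\in S}Z_i$. Distributions on bit strings are identified with diagonal states. Constants may depend on the localities $k$ and $\ell$.

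\subsection{Entropy}

Let $S(\tau)=-\Tr[\tau\ln\tau]$ and $D(\tau\|\sigma)=-S(\tau)-\Tr[\tau\ln\sigma]$. Then
\begin{equation}\label{eq:free}
D(\tau\|\sigma_K)=\Tr[\tau K]-S(\tau)+\ln\Tr[e^{-K}]\geq0.
\end{equation}
We use subadditivity of $S$, data processing for $D$, and Pinsker's inequality $\norm{\tau-\sigma}_{\tr}^2\leq2D(\tau\|\sigma)$. We also use Peierls' inequality $\Tr[e^{-K}]\geq\sum_xe^{-\langle x|K|x\rangle}$. Finally, the standard upper bound on the entropy of a mixture gives, for all states $\tau,\xi,\sigma$,
\begin{equation}\label{eq:mixture}
D\big((1-\eta)\tau+\eta\xi\,\big\|\,\sigma\big)\geq(1-\eta)D(\tau\|\sigma)-h(\eta),
\end{equation}
where $h$ is the binary entropy.

\subsection{Replica learners}

An \emph{$\ell$-local replica learner} is a quantum algorithm that receives $n$, $\beta$, an error parameter and copies of $\rho$. It outputs a number $N\geq1$ in unary and the nonzero rational Pauli coefficients of an $\ell$-local Hamiltonian $K$ on $N$ replicas. It \emph{achieves} a given loss if its output has at most that loss with probability at least $2/3$. Our lower bounds allow entangled measurements and noncommuting $K$. They do not require $K$ to be symmetric or to have polynomial norm.

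\subsection{Useful subroutines}

\begin{theorem}[Classical shadows \cite{HKP}]\label{thm:shadows}
Let $\ell$ be a constant. Random single-qubit Pauli measurements on $O(\log(n/\delta)/\eta^2)$ copies of $\rho$ give, with probability at least $1-\delta$, estimates in $[-1,1]$ of $\Tr[\rho P]$ with error at most $\eta$ for all Pauli strings $P$ of weight at most $\ell$. The post-processing takes time $O(n^\ell\log(n/\delta)/\eta^2)$.
\end{theorem}

The next statement is \cite[Lemma 1]{CG}, together with the formula for the Kraus operators in its proof. We set the inverse temperature and the width parameter there to $1$.

\begin{theorem}[Detailed-balanced measurements \cite{CG}]\label{thm:CG}
Let $K$ and $A$ be Hermitian with $\norm A_{\op}\leq1$. There are a known number $\omega=\Theta(1/\log^2(2+\norm K_{\op}))$ and a measurement with Kraus operators $E_{-1},E_0,E_1$ such that $\sum_sE_s\sigma_KE_s^\dagger=\sigma_K$ and
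\[
E_1^\dagger E_1-E_{-1}^\dagger E_{-1}=\omega\int_{\mathbb R}c(t)\,e^{iKt}Ae^{-iKt}\,dt,\qquad c(t)=e^{1/8}\sqrt{2/\pi}\;e^{-2t^2}\cos t.
\]
It can be implemented efficiently to diamond-norm error $\eta$. The time of controlled evolution under $\pm K$ and the number of uses of a block encoding of $A$ are polylogarithmic in $(2+\norm K_{\op})/\eta$.
\end{theorem}

Note that $\int c=1$ and $\int|c|\leq e^{1/8}$. If $K$ is given by its Pauli coefficients, then controlled $e^{-iKt}$ can be implemented to error $\eta$ in time polynomial in the number of qubits, the number of terms, the sum of the absolute values of the coefficients, $|t|$ and $\log(1/\eta)$ \cite{BCCKS}.

\section{Learning Gibbs states with replicas}

We first analyze quadratic penalties for an arbitrary list of observables, which need not commute. Let $X_1,\dots,X_m$ be Hermitian $n$-qubit operators, let $\rho$ be a state, and let $B,\eps>0$. Put $b=(\Tr[\rho X_a])_{a\leq m}$ and assume that
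\begin{equation}\label{eq:assume}
\norm b\leq\frac{\eps}{4B},\qquad\sum_a\Var_\rho(X_a)\leq m.
\end{equation}
Define
\begin{equation}\label{eq:general}
\lambda=\frac{2B^2}{\eps},\qquad K=\lambda N\sum_a\big(\overline{X_a}\big)^2,\qquad\sigma=\sigma_K.
\end{equation}
For $\theta\in\mathbb R^m$, write $\theta\cdot X=\sum_a\theta_aX_a$, $Z_\theta=\Tr[e^{-\theta\cdot X}]$ and $\rho_\theta=e^{-\theta\cdot X}/Z_\theta$.

\paragraph{Comparing the joint states.} The following inequality gives both the bound on the loss and the stability needed for Result~\ref{res:memory}.

\begin{lemma}\label{lem:master}
Assume \eqref{eq:assume} and $N\geq4B^2m/\eps^2$. For every $\theta$ with $\norm\theta\leq B$ and every state $\tau$ of the $N$ replicas,
\[
D(\rho^{\otimes N}\|\sigma)+D(\tau\|\rho_\theta^{\otimes N})\leq D(\tau\|\sigma)+N\big(D(\rho\|\rho_\theta)+\eps\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal F(\tau)=\Tr[\tau K]-S(\tau)$. Summing the inequalities $(\overline{X_a}-\theta_a/(2\lambda))^2\geq0$ gives
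\[
K\geq N\sum_a\theta_a\overline{X_a}-\frac{N\norm\theta^2}{4\lambda}.
\]
Since $-\ln\rho_\theta^{\otimes N}=N\sum_a\theta_a\overline{X_a}+N\ln Z_\theta$, we get
\begin{equation}\label{eq:lower}
\mathcal F(\tau)\geq D(\tau\|\rho_\theta^{\otimes N})-N\ln Z_\theta-\frac{N\norm\theta^2}{4\lambda}.
\end{equation}
On the product state, $\Tr[\rho^{\otimes N}(\overline{X_a})^2]=b_a^2+\Var_\rho(X_a)/N$. Also,
\begin{equation}\label{eq:Srho}
S(\rho)=\theta\cdot b+\ln Z_\theta-D(\rho\|\rho_\theta).
\end{equation}
Hence
\begin{equation}\label{eq:upper}
\mathcal F(\rho^{\otimes N})\leq N\Big(\lambda\norm b^2+\frac{\lambda m}{N}-\theta\cdot b-\ln Z_\theta+D(\rho\|\rho_\theta)\Big).
\end{equation}
By \eqref{eq:free}, $\mathcal F(\rho^{\otimes N})-\mathcal F(\tau)=D(\rho^{\otimes N}\|\sigma)-D(\tau\|\sigma)$. Subtracting \eqref{eq:lower} from \eqref{eq:upper} therefore proves the claim with $\eps$ replaced by
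\[
\lambda\norm{b-\frac{\theta}{2\lambda}}^2+\frac{\lambda m}{N}\leq\lambda\Big(\frac{\eps}{2B}\Big)^2+\frac\eps2=\eps.\qedhere
\]
\end{proof}

\paragraph{Comparing a single replica.} Applying data processing to Lemma~\ref{lem:master} would lose a factor $N$ in $D(\rho\|\sigma_1)$. We avoid this by changing only one replica of $\sigma$.

\begin{lemma}\label{lem:cavity}
Assume \eqref{eq:assume}, $\norm{X_a}_{\op}\leq2$ for all $a$, and $N\geq64B^2m/\eps^2$. Let $\sigma_1$ be the marginal of $\sigma$ on one replica. For every $\theta$ with $\norm\theta\leq B$,
\[
D(\rho\|\sigma_1)\leq D(\rho\|\rho_\theta)+\eps.
\]
\end{lemma}

\begin{proof}
The state $\sigma$ is invariant under permutations of the replicas. Let $\sigma'$ be its marginal on replicas $2,\dots,N$, and let $u=(\Tr[\sigma_1X_a])_a$. By subadditivity,
\[
\ln\Tr[e^{-K}]=S(\sigma)-\Tr[\sigma K]\leq S(\sigma_1)+S(\sigma')-\Tr[\sigma K].
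\]
Data processing and \eqref{eq:free} then give
\begin{equation}\label{eq:cavity}
D(\rho\|\sigma_1)\leq D(\rho\otimes\sigma'\|\sigma)\leq S(\sigma_1)-S(\rho)+\Tr[(\rho\otimes\sigma'-\sigma)K].
\end{equation}

For the entropy terms, $D(\sigma_1\|\rho_\theta)\geq0$ means that $S(\sigma_1)\leq\theta\cdot u+\ln Z_\theta$. With \eqref{eq:Srho}, this yields
\[
S(\sigma_1)-S(\rho)\leq D(\rho\|\rho_\theta)+B\norm u+\eps/4.
\]

For the energy term, only the part of $K$ that involves replica $1$ contributes. This part is
\[
K_1=\frac\lambda N\sum_a\Big(\big(X_a^{(1)}\big)^2+2X_a^{(1)}\sum_{j\geq2}X_a^{(j)}\Big)=\sum_a\Big(2\lambda X_a^{(1)}\overline{X_a}-\frac\lambda N\big(X_a^{(1)}\big)^2\Big).
\]
The first expression and the bound $2\lambda\norm b\leq B$ give
\[
\Tr[(\rho\otimes\sigma')K_1]\leq\frac{4\lambda m}{N}+2\lambda\norm b\norm u\leq\frac\eps8+B\norm u.
\]
By symmetry, $\Tr[\sigma X_a^{(1)}\overline{X_a}]=\Tr[\sigma(\overline{X_a})^2]\geq u_a^2$. So the second expression gives
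\[
\Tr[\sigma K_1]\geq2\lambda\norm u^2-\frac\eps8.
\]
Substituting into \eqref{eq:cavity}, we obtain
\[
D(\rho\|\sigma_1)-D(\rho\|\rho_\theta)\leq\frac\eps2+2B\norm u-2\lambda\norm u^2\leq\frac\eps2+\frac{B^2}{2\lambda}<\eps.\qedhere
\]
\end{proof}

\paragraph{The algorithm.} We apply the two lemmas to centered Pauli strings.

\begin{algorithm}[H]
\caption{Learning with replicas}\label{alg:learn}
\begin{algorithmic}[1]
\Require $\beta\geq1$, $\eps,\delta\in(0,1)$, and single copies of $\rho$.
\State Use Theorem~\ref{thm:shadows} to obtain estimates $\hat\mu_P$ of $\Tr[\rho P]$, for $P\in\mathcal P$, with error $\eps/(4\beta m)$.
\State Set $\lambda=2\beta^2m/\eps$ and $N=\lceil64\beta^2m^2/\eps^2\rceil$.
\State \Return $N$ and $\displaystyle K=\sum_{P\in\mathcal P}\Big(\frac{2\lambda}{N}\sum_{i<j}P^{(i)}P^{(j)}-2\lambda\hat\mu_P\sum_iP^{(i)}\Big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Agnostic learning with replicas]\label{thm:learn}
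Let $\rho$ be any $n$-qubit state. Algorithm~\ref{alg:learn} uses $O(\beta^2n^{2k}\log(n/\delta)/\eps^2)$ single copies and time $\poly(n,\beta,1/\eps,\log(1/\delta))$. Its output is $2k$-local and, with probability at least $1-\delta$, satisfies
\[
\frac1ND(\rho^{\otimes N}\|\sigma_K)\leq\opt(\rho)+\eps\qquad\text{and}\qquad D(\rho\|\sigma_1)\leq\opt(\rho)+\eps,
\]
where $\sigma_1$ is the marginal of $\sigma_K$ on any one replica.
\end{theorem}

\begin{proof}
\textbf{Correctness analysis.} Put $X_P=P-\hat\mu_P$ and $B=\beta\sqrt m$. The output differs from \eqref{eq:general} by a multiple of the identity. We have $\norm{X_P}_{\op}\leq2$ and $\Var_\rho(X_P)\leq1$. If the estimates are accurate, then $\norm b\leq\sqrt m\,\eps/(4\beta m)=\eps/(4B)$, so \eqref{eq:assume} holds. For $H\in\mathcal H_k$, the vector $\theta=(\beta h_P)_P$ has norm at most $B$ and satisfies $\rho_\theta=\rho_H(\beta)$. The first bound is Lemma~\ref{lem:master} with $\tau=\sigma$, and the second is Lemma~\ref{lem:cavity}.

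\textbf{Complexity analysis.} The cost of estimation is given by Theorem~\ref{thm:shadows}. The output has $O(mN^2)$ terms.
\end{proof}

\paragraph{A temperature-independent number of replicas.} For a true Gibbs state, the coefficients of $\beta H$ may be large, but its variance is always $O(n^2)$. We exploit this by adapting the penalty to the covariance matrix.

\begin{theorem}\label{thm:cold}
Let $\rho=\rho_H(\beta)$ with $H\in\mathcal H_k$, and let $\eps,\delta\in(0,1)$. With single-qubit Pauli measurements and $\poly(n,\beta,1/\eps,\log(1/\delta))$ copies and time, one can compute a $2k$-local Hamiltonian $K$ on $N=\lceil36n^2m/\eps^2\rceil$ replicas such that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item The coefficients of $K$ are bounded by $\poly(n,\beta,1/\eps)$.
\item $D(\rho^{\otimes N}\|\sigma_K)+D(\sigma_K\|\rho^{\otimes N})\leq\eps N$, and $\norm{\sigma_1-\rho}_{\tr}\leq\sqrt{2\eps}$.
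\item Every channel $\Phi$ with $\Phi(\sigma_K)=\sigma_K$ satisfies $D(\Phi(\rho^{\otimes N})\|\rho^{\otimes N})\leq\eps N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B_0=\beta\sqrt m$. Estimate all Pauli expectations of weight at most $2k$ to error
\[
\eta=\min\Big\{\frac1{3mB_0^2},\ \frac{\eps}{12nB_0\sqrt m}\Big\},
\]
and assume that this succeeds. Consider the covariance matrix
\[
\Sigma_{PQ}=\tfrac12\Tr[\rho(PQ+QP)]-\Tr[\rho P]\Tr[\rho Q],\qquad P,Q\in\mathcal P.
\]
The operator $\frac12(PQ+QP)$ is either zero or a signed Pauli string of weight at most $2k$. We thus obtain a symmetric estimate $\hat\Sigma$ with entrywise error $3\eta$, and hence with operator-norm error at most $B_0^{-2}$. The matrix $C=\hat\Sigma+2B_0^{-2}I$ satisfies
\[
\Sigma+B_0^{-2}I\leq C\leq\Sigma+3B_0^{-2}I.
\]
Let $X_a=\sum_P(C^{-1/2})_{aP}(P-\hat\mu_P)$, $\theta=C^{1/2}(\beta h_P)_P$ and $B=3n$. Then $\rho_\theta=\rho$. The conditions \eqref{eq:assume} hold because
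\[
\norm b\leq B_0\sqrt m\,\eta\leq\frac{\eps}{4B}\qquad\text{and}\qquad\sum_a\Var_\rho(X_a)=\Tr[C^{-1}\Sigma]\leq m.
\]

Next, $\norm\theta^2\leq\Var_\rho(\beta H)+3$. To bound the variance, let $(p_i)$ be the eigenvalues of $\rho$ and draw $i$ with probability $p_i$. Then $\Pr[\ln(1/p_i)>n+t]\leq2^ne^{-n-t}\leq e^{-t}$. Comparison with an exponential random variable gives
\[
\Var_\rho(\beta H)\leq\E[\ln^2(1/p_i)]\leq(n+1)^2+1\leq5n^2.
\]
Thus $\norm\theta\leq B$, and Lemma~\ref{lem:master} applies to
\[
K=\lambda N\sum_{P,Q}(C^{-1})_{PQ}(\overline P-\hat\mu_P)(\overline Q-\hat\mu_Q),\qquad\lambda=18n^2/\eps.
\]
This Hamiltonian is $2k$-local and computable in polynomial time. Item 1 follows from $\norm{C^{-1}}_{\op}\leq B_0^2$.

Taking $\tau=\sigma_K$ in the lemma gives the first bound of item 2. Subadditivity and symmetry give $N\,D(\sigma_1\|\rho)\leq D(\sigma_K\|\rho^{\otimes N})$, so the second bound follows from Pinsker's inequality. For item 3, take $\tau=\Phi(\rho^{\otimes N})$ and note that $D(\tau\|\sigma_K)\leq D(\rho^{\otimes N}\|\sigma_K)$ by data processing.
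\end{proof}

\section{Predicting from a reusable memory}

Item 3 of Theorem~\ref{thm:cold} confines the stored copies to a relative-entropy ball. Throughout this ball, replica averages are concentrated at their correct values.

\begin{lemma}\label{lem:conc}
Suppose that $D(\tau\|\rho^{\otimes N})\leq\eps'N$ and $\eps'N\geq1$. Let $A$ be Hermitian with $\norm A_{\op}\leq1$, and put $a=\Tr[\rho A]$. Then $\Tr[\tau\,|\overline A-a|]\leq2\sqrt{\eps'}$.
\end{lemma}

\begin{proof}
Measuring $\overline A$ on $\rho^{\otimes N}$ gives an average of $N$ independent variables in $[-1,1]$ with mean $a$. By Hoeffding's lemma, $\Tr[\rho^{\otimes N}e^{r|\overline A-a|}]\leq2e^{r^2/(2N)}$ for all $r>0$. Apply data processing to this measurement, followed by the classical inequality $\E_pf\leq D(p\|p')+\ln\E_{p'}e^f$. This gives
\[
r\Tr[\tau\,|\overline A-a|]\leq\eps'N+\ln2+\frac{r^2}{2N}\leq2\eps'N+\frac{r^2}{2N}.
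\]
Now take $r=2N\sqrt{\eps'}$.
\end{proof}

\begin{algorithm}[H]
\caption{Reusable thermal memory}\label{alg:memory}
\begin{algorithmic}[1]
\Require $\beta\geq1$, $\eps,\delta\in(0,1)$, copies of $\rho$, and a stream of observables $A_1,A_2,\dots$
\State Learn $K$ and $N$ by Theorem~\ref{thm:cold}, with error $\eps'=\eps^2/400$ and failure probability $\delta/3$.
\State Store $R=\lceil8\ln(3/\delta)\rceil$ banks, each holding $N$ fresh copies of $\rho$.
\State Set $L=\lceil64/(\omega\eps)^2\rceil$, with $\omega$ as in Theorem~\ref{thm:CG}.
\For{$j=1,2,\dots$}
\State On each bank, apply the measurement of Theorem~\ref{thm:CG} for $K$ and $\overline{A_j}$ a total of $L$ times.
\State For each bank, compute $(s_1+\dots+s_L)/(\omega L)$ from its outcomes $s_l\in\{-1,0,1\}$.
\State Output the median $\hat a_j$ of these $R$ numbers.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reusable memory]\label{thm:memory}
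Let $\rho=\rho_H(\beta)$ with $H\in\mathcal H_k$ unknown. Let $A_1,A_2,\dots$ be any fixed sequence of Hermitian operators of norm at most $1$, where $A_j$ is revealed in round $j$ as a block-encoding circuit of size $G_j$. Algorithm~\ref{alg:memory} uses $\poly(n,\beta,1/\eps,\log(1/\delta))$ copies in total and stores $O(n^{k+3}\log(3/\delta)/\eps^4)$ qubits between rounds. Round $j$ takes time $\poly(n,\beta,1/\eps,G_j,\log(j/\delta))$, and
\[
\Pr\big[\,|\hat a_j-\Tr[\rho A_j]|\leq\eps\,\big]\geq1-\delta\qquad\text{for every }j.
\]
\end{theorem}

\begin{proof}
\textbf{Correctness analysis.} Fix a Hamiltonian $K$ for which Theorem~\ref{thm:cold} holds, and suppose for now that the measurements are exact. Fix a round $j$ and a bank, and write $A=A_j$ and $a=\Tr[\rho A]$. Let $\tau_l$ be the state of the bank before the $l$-th measurement of this round, conditioned on all its earlier outcomes. Let $m_l$ be the corresponding conditional mean of $s_l$. Theorem~\ref{thm:CG} and $\int c=1$ give
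\[
\Big|\frac{m_l}{\omega}-a\Big|\leq\int|c(t)|\,\Tr\big[e^{-iKt}\tau_le^{iKt}\,|\overline A-a|\big]\,dt.
\]
The right-hand side is linear in $\tau_l$. Since the queries are fixed, $\E[\tau_l]$ is obtained from $\rho^{\otimes N}$ by a composition of channels that fix $\sigma_K$. Evolution under $K$ fixes $\sigma_K$ too. By Theorem~\ref{thm:cold} and Lemma~\ref{lem:conc},
\[
\E\Big|\frac{m_l}{\omega}-a\Big|\leq2e^{1/8}\sqrt{\eps'}\leq\frac\eps8.
\]
The variables $s_l-m_l$ are martingale differences of variance at most $1$, so $\E|\sum_l(s_l-m_l)|\leq\sqrt L$. The expected error of the estimate from this bank is therefore at most
\[
\frac\eps8+\frac1{\omega\sqrt L}\leq\frac\eps4.
\]
By Markov's inequality, the error exceeds $\eps$ with probability at most $1/4$. The banks are independent given $K$, so the median fails with probability at most $e^{-R/8}\leq\delta/3$.

Finally, implement each measurement of round $j$ to diamond-norm error $\delta/(6j^2RL)$. These errors sum to less than $\delta/3$ over all rounds. Together with the failure probability of learning, the total is at most $\delta$.

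\textbf{Complexity analysis.} The banks contain $RNn$ qubits. A block encoding of $\overline{A_j}$ is obtained as a uniform linear combination of the $N$ block encodings of the $A_j^{(i)}$. The time bound follows from Theorem~\ref{thm:CG} and Hamiltonian simulation of $K$.
\end{proof}

Replacing $\delta$ by $\delta/M$ makes the first $M$ answers simultaneously correct with probability at least $1-\delta$.

\section{Lower bounds}

Both lower bounds turn a learner into a procedure that picks the satisfiable formula out of two. This suffices by a standard self-reduction \cite{ESY}.

\begin{lemma}\label{lem:select}
Suppose that a polynomial-time quantum algorithm, given Boolean formulas $\varphi_1,\varphi_{-1}$ of which exactly one is satisfiable, finds its index with probability at least $0.6$. Then $\NP\subseteq\BQP$.
\end{lemma}

\begin{proof}
Enforce the time bound on all inputs and amplify by majority vote. Given a formula, run the algorithm on the two restrictions of its first variable, keep the selected one, and repeat. With high probability, satisfiability is preserved at every step: if both restrictions are satisfiable, then either choice is good. At the end, check the assignment obtained.
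\end{proof}

We may pad the formulas, so below all instances are assumed to be sufficiently large.

\subsection{Hiding a witness from local observables}

We encode a circuit $C(y,w)$ by quadratic constraints, in such a way that a few bits of the encoding reveal only a few bits of $y$ and nothing else. The size $|C|$ counts both gates and inputs.

\begin{lemma}\label{lem:hide}
Fix a constant $\ell$. Given a Boolean circuit $C(y,w)$, one can construct in polynomial time a quadratic polynomial $V:\{0,1\}^{n_0}\to\mathbb Z_{\geq0}$ on $n_0=\Theta(|C|)$ bits, which include the bits of $y$, with the following properties.
\begin{enumerate}
\item Each bit occurs in $O(1)$ monomials of $V$, and nonconstant monomials have coefficients $O(1)$.
\item The zero set of $V$ is a disjoint union of sets $\Omega_{y,w}$, one for each accepted input $(y,w)$. They all have the same size $F$, and the $y$-bits equal $y$ on $\Omega_{y,w}$. Given $(y,w)$, the uniform distribution $\nu_{y,w}$ on $\Omega_{y,w}$ can be sampled in polynomial time.
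\item For each set $S$ of at most $\ell$ bits, one can compute exactly, in polynomial time, a function $f_S$ of at most $|S|$ coordinates of $y$ such that $\Tr[\nu_{y,w}Z_S]=f_S(y)$ for all accepted $(y,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} With a linear increase in size, assume that $C$ consists of NAND gates and has bounded fan-out. Introduce a logical variable $z$ for each input and each gate. Acceptance is expressed by equations over $\mathbb F_2$ of three kinds:
\[
z_az_b+z_c+1=0\ \text{ for each gate},\qquad z_{\mathrm{out}}+1=0,\qquad y_i+z_{y_i}=0\ \text{ for each }i.
\]
Here $z_{y_i}$ is the logical variable for the input $y_i$. Replace every logical variable by a sum of $t=2\ell+1$ bits, its \emph{shares}, and expand without cancelling terms. The bits $y_i$ themselves are not shared. Each equation takes the form $u_1+\dots+u_M=0$ with $t\leq M\leq t^2+t+1$. Every term $u_v$ is the constant $1$, a bit of $y$, a share, or a product of two shares.

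For each equation, form the complete graph on nodes $1,\dots,M$. Introduce a bit $e_{vv'}$ for each edge, and bits $p_v,c_{v,1},\dots,c_{v,J}$ for each node, where $J=\lceil\log_2M\rceil$. Impose the integer constraints
\begin{equation}\label{eq:node}
p_v=u_v,\qquad p_v+\sum_{v'\neq v}e_{vv'}=\sum_{j=1}^J2^jc_{v,j}.
\end{equation}
Penalize each linear constraint by the square of the difference of its sides. Penalize a constraint $p=ab$ by $ab-2ap-2bp+3p$, which on bits is zero when $p=ab$ and at least $1$ otherwise. Let $V$ be the sum of all penalties. Item 1 follows from bounded fan-out.

\textbf{Counting solutions.} Fix $y$ and the shares. In one graph, the constraints \eqref{eq:node} require
\begin{equation}\label{eq:parity}
\sum_{v'\neq v}e_{vv'}=u_v\pmod2
\end{equation}
at each node, and then determine the node bits uniquely. On a connected graph, such a system is solvable exactly when its right-hand sides sum to zero. In that case the number of solutions depends only on the graph.

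Let $\Omega_{y,w}$ be the set of zeros of $V$ whose shares decode to the computation on $(y,w)$. These sets therefore partition the zero set and have equal sizes. To sample $\nu_{y,w}$, share each logical value uniformly and independently, and then choose a uniform solution of \eqref{eq:parity} in each graph. This proves item 2.

\textbf{Local marginals.} Fix $S$ with $|S|\leq\ell$. For each node bit in $S$, mark its node. For each edge bit in $S$, mark one endpoint. Call a share or a bit of $y$ \emph{exposed} if it belongs to $S$ or occurs in $u_v$ for a marked node $v$. At most $|S|$ bits of $y$ are exposed. At most $2\ell<t$ shares are exposed, so these shares are independent and uniform, whatever the logical values are.

Condition on all the shares. In each graph, take any assignment to the edges that meet marked nodes which satisfies \eqref{eq:parity} at the marked nodes. Since $M>\ell$, the unmarked nodes form a nonempty complete graph. Their remaining right-hand sides sum to $\sum_vu_v=0$ modulo $2$. So every such assignment has the same positive number of extensions.

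It follows that the edges meeting marked nodes are uniform subject only to the equations at marked nodes. These equations involve only exposed bits. The bits of $S$ are determined by those edges and the exposed bits. Hence their distribution can be generated from the exposed bits of $y$ and $O(1)$ fair coins. Enumerating the coins computes $f_S$.
\end{proof}

\subsection{Locality $2k$ is necessary}

\begin{theorem}[Locality threshold]\label{thm:locality}
Fix $k\geq2$ and $\gamma\in(0,1)$. Suppose that a $(2k-1)$-local replica learner runs in time $\poly(n,\beta)$ and achieves loss $n^{1-\gamma}$ on every $\rho_H(\beta)$ with $H\in\mathcal H_k$. Then $\NP\subseteq\BQP$. It suffices that the learner work for diagonal $H$ of bounded degree and $\beta=O(n^\gamma)$.
\end{theorem}

\begin{proof}
Let $\varphi_1,\varphi_{-1}$ be formulas in the variables $w$, of which only $\varphi_s$ is satisfiable. We show how to find $s$.

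\textbf{The instance.} For $y\in\{0,1\}^{2k}$, put
\[
\chi_1(y)=(-1)^{y_1+\dots+y_k},\qquad\chi_2(y)=(-1)^{y_{k+1}+\dots+y_{2k}},\qquad q=\frac{\chi_1+\chi_2}{2}.
\]
Let $C(y,w)$ accept if $q(y)=0$ and $w=0$, or if $q(y)\neq0$ and $\varphi_{q(y)}(w)$ holds. Apply Lemma~\ref{lem:hide} with $\ell=2k-1$. Let $\Omega_0$ be the set of zeros of $V$ with $q=0$. It has size $2^{2k-1}F$, and we can sample its uniform distribution $\mu_0$ without knowing $s$.

Since $\varphi_{-s}$ is unsatisfiable, $q$ takes only the values $0$ and $s$ on the zeros of $V$. So the function
\[
H_*=2V+sq
\]
vanishes on $\Omega_0$ and is at least $1$ everywhere else. It is $k$-local and has bounded degree, and its non-identity Pauli coefficients are bounded by a known constant $C_0$.

Take $R=\lceil(10n_0)^{1/\gamma}\rceil$ disjoint blocks of $n_0$ qubits, and put $n=Rn_0$. Then $n^\gamma\geq10n_0$, and so $n^{1-\gamma}\leq R/10$. Let $H\in\mathcal H_k$ be the traceless part of the sum of $H_*/C_0$ over the blocks, and let $\beta=2C_0n_0=O(n^\gamma)$. In $\rho=\rho_H(\beta)$, each block lies outside $\Omega_0$ with probability at most $2^{n_0}e^{-2n_0}\leq2^{-n_0}$, and is otherwise distributed as $\mu_0$.

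Run the learner on copies of $\mu_0^{\otimes R}$. It uses only $\poly(n_0)$ copies, so with probability at least $2/3-o(1)$ its output $(N,K)$ is valid for $\rho$. Assume that it is. Let $T=RN\leq\poly(n_0)$ be the total number of blocks. We have $D(\rho^{\otimes N}\|\sigma_K)\leq T/10$. Applying \eqref{eq:mixture} with $\eta\leq T2^{-n_0}=o(1)$ gives
\begin{equation}\label{eq:good}
D(\mu_0^{\otimes T}\|\sigma_K)\leq T/5.
\end{equation}

\textbf{The unseen solutions.} For the analysis, fix a satisfying assignment $w$ of $\varphi_s$. Let $\mu_s$ be the average of $\nu_{y,w}$ over all $y$ with $q(y)=s$. It is uniform on a set of size $|\Omega_0|/2$ that is disjoint from $\Omega_0$. Thus $\pi=\frac23\mu_0+\frac13\mu_s$ is uniform on the union, and
\begin{equation}\label{eq:gain}
S(\pi)=S(\mu_0)+\ln(3/2).
\end{equation}

Relative to the uniform distribution, $y$ has density $1-\chi_1\chi_2$ under $\mu_0$ and density $1+s(\chi_1+\chi_2)+\chi_1\chi_2$ under $\mu_s$. Let $S$ be a set of at most $2k-1$ bits in one block. The function $f_S$ omits some coordinate of $y$, so it is orthogonal to $\chi_1\chi_2$. Define
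\[
a_S=\E_y[f_S],\qquad d_S=\E_y[(\chi_1+\chi_2)f_S],
\]
with $y$ uniform. These numbers can be computed without knowing $s$ or $w$, and
\[
\Tr[\mu_0Z_S]=a_S,\qquad\Tr[\pi Z_S]=a_S+\frac s3\,d_S.
\]
Moreover, $d_S=0$ if $|S|<k$, because $f_S$ is then orthogonal to both $\chi_1$ and $\chi_2$.

\textbf{Reading off the sign.} Now let $S$ be a set of at most $2k-1$ qubits of the $T$ blocks, with parts $S_1,\dots,S_T$. At most one part has size $k$ or more. Therefore all higher-order terms vanish in the product
\[
\Tr[\pi^{\otimes T}Z_S]=\prod_{i}\Big(a_{S_i}+\frac s3\,d_{S_i}\Big)=\Tr[\mu_0^{\otimes T}Z_S]+\frac s3\sum_id_{S_i}\prod_{j\neq i}a_{S_j}.
\]
Non-diagonal Pauli strings have expectation zero in both states. Let $K_S$ be the coefficient of $Z_S$ in $K$, and define
\[
\Lambda=\sum_SK_S\sum_id_{S_i}\prod_{j\neq i}a_{S_j}.
\]
We can compute $\Lambda$ exactly in polynomial time, and $\Tr[(\pi^{\otimes T}-\mu_0^{\otimes T})K]=s\Lambda/3$. By \eqref{eq:free}, \eqref{eq:good} and \eqref{eq:gain},
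\[
0\leq D(\pi^{\otimes T}\|\sigma_K)=D(\mu_0^{\otimes T}\|\sigma_K)-T\ln\frac32+\frac{s\Lambda}{3}\leq T\Big(\frac15-\ln\frac32\Big)+\frac{s\Lambda}3.
\]
Since $\ln(3/2)>1/5$, the sign of $\Lambda$ is $s$. Lemma~\ref{lem:select} completes the proof.
\end{proof}

In particular, for $k\geq2$, the learner of \cite{source} cannot be made efficient while keeping its form of output, unless $\NP\subseteq\BQP$.

\begin{corollary}\label{cor:proper}
Let $k\geq2$. Suppose that an algorithm, given copies of $\rho_H(\beta)$ for any $H\in\mathcal H_k$, runs in time $\poly(n,\beta,1/\eps)$ and with probability at least $2/3$ outputs $H'\in\mathcal H_{2k-1}$ with $\norm{\rho_H(\beta)-\rho_{H'}(\beta)}_{\tr}\leq\eps$. Then $\NP\subseteq\BQP$.
\end{corollary}

\begin{proof}
Call the two Gibbs states $\rho$ and $\rho'$. The identity on which \cite{source} bases its learner gives
\[
D(\rho\|\rho')+D(\rho'\|\rho)=\beta\Tr[(\rho-\rho')(H'-H)]=O(\beta n^{2k-1}\eps).
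\]
For a suitable $\eps=1/\poly(n,\beta)$, the hypothesis $K=\beta H'$ with $N=1$ has loss at most $1$. Now apply Theorem~\ref{thm:locality}.
\end{proof}

\subsection{Replicas are necessary for agnostic learning}

A larger constant locality cannot replace the replicas. With too few of them, a good hypothesis must encode a difference of entropies that is hard to compute.

\begin{theorem}[Number of replicas]\label{thm:replicas}
Fix $k\geq2$ and $\ell\geq1$. There are constants $c,C_1>0$ for which the following holds. Let $\eps=\eps(n)\geq1/\poly(n)$ be efficiently computable, and let $\beta=C_1n$. Suppose that a polynomial-time $\ell$-local replica learner uses $N\leq cn^2/\eps^2$ replicas and achieves loss $\opt(\rho)+\eps$ on every diagonal state $\rho$. Then $\NP\subseteq\BQP$.
\end{theorem}

\begin{proof}
Again, let only $\varphi_s$ be satisfiable among $\varphi_1,\varphi_{-1}$. Let $R$ be $31$ plus their total size.

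\textbf{The instance.} This time $y$ is a single bit, which we write as $y\in\{\pm1\}$. A witness is a triple $(a,w,r)$ with $a\in\{0,1\}$ and $r\in\{0,1\}^R$. The circuit accepts if the witness is all zero, or if $a=1$ and $\varphi_y(w)$ holds. The number $W_y$ of accepted witnesses satisfies
\[
W_{-s}=1,\qquad W_s\geq2^R.
\]
Apply Lemma~\ref{lem:hide} and put $n=n_0=\Theta(R)$. Choose $c$ so that $cn^2\leq R^2/100$. Then $\eps\sqrt N\leq R/10$.

Give the learner copies of $\rho=\frac12(\nu_{1,0}+\nu_{-1,0})$. This state is easy to prepare and has entropy $\ln(2F)$. To bound $\opt(\rho)$, consider the $2$-local energy function $2nV+\ln W_y$. Its non-identity coefficients are $O(n)$, so for a large enough $C_1$ it equals $\beta H$ plus a constant for some $H\in\mathcal H_k$. The zeros of $V$ contribute $2F$ to its partition function, and all other strings contribute at most $2^ne^{-2n}\leq2^{-n}$. Hence
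\begin{equation}\label{eq:opt}
\opt(\rho)\leq\E_y[\ln W_y]+2^{-n}.
\end{equation}

\textbf{The statistic.} Let $(N,K)$ be a successful output. From now on, $y=(y_1,\dots,y_N)$ is uniform in $\{\pm1\}^N$. Define
\[
\kappa(y)=\Tr\big[(\nu_{y_1,0}\otimes\dots\otimes\nu_{y_N,0})K\big],\qquad\Lambda=\E\Big[\kappa(y)\sgn\Big(\sum_iy_i\Big)\Big],
\]
with $\sgn(0)=0$. By Lemma~\ref{lem:hide}, $\kappa$ is an efficiently computable polynomial of degree at most $\ell$. The correlation of each monomial with the sign is a binomial sum, so $\Lambda$ can be computed in polynomial time. Adding a constant to $K$ does not change $\Lambda$. For the analysis, we may thus assume that $\Tr[e^{-K}]=1$.

\textbf{Reading off the sign.} By item 3 of Lemma~\ref{lem:hide}, $\kappa(y)$ is unchanged if the zero witnesses are replaced by any accepted ones. It is therefore the average of $\langle x|K|x\rangle$ over all $F^N\prod_iW_{y_i}$ strings $x$ that have $V=0$ in each replica and the given bits $y$. Put
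\[
g(y)=N\ln(2F)+\sum_i\ln W_{y_i}-\kappa(y).
\]
The inequalities of Peierls and Jensen give
\[
1=\Tr[e^{-K}]\geq\sum_yF^N\Big(\prod_iW_{y_i}\Big)e^{-\kappa(y)}=\E[e^g].
\]
On the other hand, $D(\rho^{\otimes N}\|\sigma_K)=\E[\kappa]-N\ln(2F)$. The learner's guarantee and \eqref{eq:opt} imply
\[
\E[g]\geq-N(\eps+2^{-n})\geq-\eps N-1.
\]
Since $|g|\leq2e^g-g$, we conclude that $\E|g|\leq\eps N+3$.

Finally, $\ln W_{y_i}=\frac12(1+sy_i)\ln W_s$, and Khintchine's inequality gives $\E|\sum_iy_i|\geq\sqrt{N/2}$. Therefore
\[
s\Lambda\geq\frac{\ln W_s}{2}\,\E\Big|\sum_iy_i\Big|-\E|g|\geq\frac{R\sqrt N}{5}-\eps N-3\geq\frac{R\sqrt N}{10}-3>0.
\]
So $\Lambda$ has sign $s$, and Lemma~\ref{lem:select} applies.
\end{proof}

\end{document}
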